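\documentclass[12pt]{amsart}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}

\begin{document}

\title{Short proofs for observable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite edge-colored directed graph is \emph{observable} if the colors
along every sufficiently long path determine its last node. Jungers and
Blondel characterized these graphs and showed that $n^2-n$ observations
are enough on $n$ nodes. We prove their characterization by a short
induction, which gives the bound $n(n-1)/2$ at the same time. This bound
is best possible when the number of colors is unrestricted and an edge may
carry several of them. We also reprove their algorithmic and
NP-completeness theorems. Their longest proof shows that it is NP-complete
to decide whether two edge colors can make a graph partly observable. We
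replace it by a reduction with one kind of gadget. This reduction also
settles the version with two node colors, which they left open.
\end{abstract}

\maketitle

\section{Introduction}

An agent walks in a directed graph with colored edges. It has a map of the
graph, but it does not know where it started and it sees only the colors
of the edges it takes. The graph is \emph{observable} if, after a fixed
number of steps, these colors always tell the agent where it is. A
directed cycle of length four colored $a,a,b,b$ is observable, since the
last two colors identify the current node. The same cycle colored
$a,b,a,b$ is not, since opposite nodes can never be told apart.

Two things can keep the agent uncertain. The first is a pair of cycles
along which two agents see the same colors without ever meeting, as in the
example above. The second is a \emph{fork}, a node from which one color
leads to two different nodes, if the fork can be reached arbitrarily late.
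The main theorem of Jungers and Blondel \cite{JB} says that there is no
other obstruction.

They also study \emph{partly observable} graphs, in which the agent learns
its position at bounded intervals but may lose it in between. An example
is a star whose outgoing edges have one color and whose return edges have
another. They show that both properties can be tested in polynomial time,
and that two problems of choosing the colors are NP-complete.

We give self-contained proofs of all five theorems of \cite{JB}, whose
numbering we take from the arXiv version. There are two main
simplifications.

The first concerns the characterization. The original proof waits until
all paths have left the transient part of the graph, shows that any two
paths with the same colors meet in a further time window, and concludes
that they stay together. The argument is then run a second time to obtain
the bound $n^2-n$. We instead delete nodes without incoming edges, one at
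a time. When none is left there are no forks, and it remains only to count
pairs of nodes. This one induction proves the characterization and the
bound $\binom n2$, which meets the lower bound given in \cite{JB}. The
original proof is already short and ours shares its use of pairs, so the
saving here is modest.

The second saving is larger. To prove that designing a partly observable
graph is hard, \cite{JB} builds a binary tree over $S$ constraints, takes
$2S+1$ copies of it, connects them through a layered graph, and applies
the pigeonhole principle to the copies in order to assemble two cycles
with the same colors. We give each constraint its own corridor of width
three, and let the length of the corridor name the constraint. No trees,
copies or pairs of cycles are needed. From \cite{JB} we keep the use of
one edge per variable, the three-way branching onto these edges, the
layers of three nodes, and the use of a long run of one color as a marker.

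Following two paths at once is a classical method. It underlies the
testing graphs for finite-memory machines, where the number $\binom n2$
also arises \cite[Chapter~14]{KJ}, and the recognition of local automata
\cite{Beal}. Close relatives of the two notions of observability are known
in control theory as strong detectability and strong periodic
detectability. The shortest earlier argument that we know comes from that
literature \cite[Theorem~2.2]{Zhang1}. It applies the pigeonhole principle
to all $n^2$ ordered couples of nodes and gives a criterion on the product
of the graph with itself. A further case distinction is needed to recover
the two obstructions, and the resulting bound is $n^2$. Our auxiliary
graph for the algorithms is a variant of the graph $\tilde G^2$ of
\cite{JB} and of the detector of Shu and Lin \cite{SL}. The backward
selection in Lemma~\ref{lem} appears in \cite{JB} and in
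\cite[Proposition~4.5]{Zhang2}, and we claim no new idea for that part.
Further notions of observability are compared in \cite{CCDKR}.

Section~\ref{sec-char} proves the characterization, Section~\ref{sec-algo}
gives the algorithms, and Section~\ref{sec-np} treats the design problems.
Section~\ref{sec-conc} lists questions that we do not settle.

\section{Characterizing observability by induction}\label{sec-char}

Let $G=(V,E)$ be a directed graph with $n\ge1$ nodes, where
$E\subseteq V\times V$. Each edge carries one or more of $m$ colors. Paths
may repeat nodes and edges. A word $w=w_1\dots w_T$ of colors
\emph{allows} the path $x_0\dots x_T$ if each edge $(x_{t-1},x_t)$ carries
the color $w_t$. For $S\subseteq V$, let $\delta_w(S)$ be the set of last
nodes of the paths that start in $S$ and are allowed by $w$.

The graph is \emph{observable} if, for some $T$, every word $w$ of length
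at least $T$ satisfies $|\delta_w(V)|\le1$. It is \emph{partly observable}
if, for some $T$, every word of length $T$ has a nonempty prefix $u$ with
$|\delta_u(V)|\le1$. In either case we call the least such $T$ the
\emph{delay}.

A \emph{cycle} is a path of positive length that ends where it starts. Two
cycles $x_0\dots x_T$ and $y_0\dots y_T$ are \emph{separated} if
$x_t\ne y_t$ for all $t$. A \emph{fork} is a node with two outgoing edges
that share a color. A node is \emph{asymptotically reachable} if
arbitrarily long paths end at it. A \emph{pair} is a set of exactly two
nodes.

The following statement contains Theorem~1 and Corollary~1 of \cite{JB}.

\begin{theo}\label{thm-char}
For an edge-colored directed graph with $n$ nodes, the following are
equivalent.
\begin{enumerate}
\item[(a)] The graph is observable.
\item[(b)] No word allows two separated cycles, and no fork is
asymptotically reachable.
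\item[(c)] Every word $w$ of length at least $\binom n2$ satisfies
$|\delta_w(V)|\le1$.
\end{enumerate}
\end{theo}

\begin{proof}
Clearly (c) implies (a). Also (a) implies (b): going repeatedly around two
separated cycles, or taking a long path to a fork and leaving it in two
ways, gives arbitrarily long words $w$ with $|\delta_w(V)|\ge2$.

We prove that (b) implies (c) by induction on $n$. The case $n=1$ is
trivial, so let $n\ge2$.

Suppose that some node $v$ has no incoming edge. After its first step,
every path runs in $G-v$, which again satisfies (b). So
$1+\binom{n-1}2\le\binom n2$ observations suffice.

Otherwise every node is asymptotically reachable, and there is no fork.
Hence, if one word allows two paths $x_0\dots x_T$ and $y_0\dots y_T$ with
$x_T\ne y_T$, then $x_t\neq y_t$ for all $t$. No pair $\{x_t,y_t\}$ occurs
twice. Indeed, between two occurrences the paths would either return to
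their places or exchange them. These two stretches, each followed by the
other in the case of an exchange, would be separated cycles allowed by one
word. Thus $T+1\le\binom n2$.
\end{proof}

The bound in (c) is attained by a family in \cite{JB}. The example below
uses more colors, but it can be checked at sight.

\begin{corr}
For $n\ge2$, the largest delay of an observable graph with $n$ nodes is
$\binom n2$, when the number of colors is unrestricted and an edge may
carry several colors.
\end{corr}

\begin{proof}
The upper bound is Theorem~\ref{thm-char}. For the lower bound, list the
pairs as $P_1,\dots,P_N$, with $N=\binom n2$. For each $i<N$, put a new
color $c_i$ on two edges that map $P_i$ bijectively onto $P_{i+1}$. There
is no fork. Two agents at different nodes can only move with a common
color from some $P_i$ to $P_{i+1}$, so no word allows two separated
cycles. The graph is therefore observable. The word $w=c_1\dots c_{N-1}$
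has $\delta_w(V)=P_N$, so the delay is at least $N$.
\end{proof}

\section{Verifying observability with one auxiliary graph}\label{sec-algo}

Assume $n\ge2$. Let $H$ be the directed graph whose nodes are the subsets
of $V$ with one or two elements, with an edge from $P$ to $Q$ whenever
$Q\subseteq\delta_c(P)$ for some color $c$. Let $H_2$ be the subgraph
induced by the pairs. Call a word $w$ \emph{ambiguous} if
$|\delta_w(V)|\ge2$.

\begin{lemm}\label{lem}
There is an ambiguous word of length $T$ if and only if $H$ has a path of
length $T$ that ends at a pair. There is a word of length $T$ all of whose
prefixes are ambiguous if and only if $H_2$ has a path of length $T$.
\end{lemm}

\begin{proof}
For a word $w$ of length $T$, write $S_t=\delta_{w_1\dots w_t}(V)$, so
that $S_0=V$. If $P_0\dots P_T$ is a path in $H$, choose colors $w_t$ with
$P_t\subseteq\delta_{w_t}(P_{t-1})$. Then $P_t\subseteq S_t$ for all $t$,
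which proves both ``if'' statements.

Conversely, let $w$ be ambiguous. Choose a pair $P_T\subseteq S_T$ and
work backwards. Given $P_t\subseteq S_t$, choose for each of its nodes a
predecessor in $S_{t-1}$ along the color $w_t$, and let $P_{t-1}$ consist
of the chosen nodes. If this is a single node and $|S_{t-1}|\ge2$, add any
other node of $S_{t-1}$. Then $P_0\dots P_T$ is a path in $H$, and $P_t$
is a pair whenever $|S_t|\ge2$.
\end{proof}

Theorems~2 and~3 of \cite{JB} now follow together.

\begin{theo}\label{thm-algo}
For a graph with $n$ nodes and $m$ colors, observability and partial
observability can be decided, and the corresponding delays computed, in
$O(n^4m)$ operations.
\end{theo}

\begin{proof}
Each of the $O(n^4)$ possible edges of $H$ is tested in $O(m)$ operations.
In a directed graph, delete all nodes without incoming edges, and repeat
this in rounds. By induction, the nodes that survive $T$ rounds are the
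last nodes of paths of length $T$. With in-degree counters, the whole
process takes linear time.

Run it on $H$ for observability and on $H_2$ for partial observability. By
Lemma~\ref{lem}, the property holds exactly when every pair is eventually
deleted, and the delay is the number of rounds needed to delete them.
\end{proof}

The singletons in $H$ matter for the exact delay. Take three nodes and two
edges of one color, going from the first node to the other two. The delay
of this observable graph is $2$, although the graph $G^2$ on couples of
distinct nodes, used in \cite{JB} to compute the delay, has no edge.

\section{Three design problems are NP-complete}\label{sec-np}

We are now given an uncolored directed graph and an integer $k$, and we
must give one of $k$ colors to each edge, or to each node. When nodes are
colored, an edge takes the color of the node it enters. Permitting several
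colors on an edge would not help, since extra colors only enlarge the sets
$\delta_w(V)$.

The problems below are in NP by Theorem~\ref{thm-algo}. For hardness we
use two NP-complete problems.
\begin{itemize}
\item \textsc{3-Colorability} \cite{GJ}: can the vertices of a given
undirected graph be colored with three colors so that adjacent vertices
get different colors?
\item \textsc{Set Splitting} for triples \cite{Lovasz,GJ}: given
three-element subsets $e_1,\dots,e_s$ of a finite set $X$, is there a map
$\beta:X\to\{0,1\}$ that is constant on no $e_j$? The NP-complete problem
\textsc{Monochromatic Triangle} \cite{GJ}, used in \cite{JB}, is the
special case in which $X$ is the edge set of a graph and the $e_j$ are its
triangles.
\end{itemize}

We begin with Theorem~4 of \cite{JB}. The reduction is theirs, with the
auxiliary nodes on the return paths removed.

\begin{theo}\label{thm-node}
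It is NP-complete to decide whether $k$ node colors can make a directed
graph observable, even for $k=3$ and strongly connected graphs.
\end{theo}

\begin{proof}
Let $\Gamma$ be an undirected graph with edges $e_1,\dots,e_s$, where
$s\geq1$, and without isolated vertices. The nodes of $G$ are the vertices
$v$ of $\Gamma$ and new nodes $p_j,q_j$ for $1\le j\le s$. Its edges are
\[
p_j\to p_{j+1}\ \ (j<s),\qquad p_j\to q_j,\qquad
q_j\to v\ \ (v\in e_j),\qquad v\to p_1 .
\]
This graph is strongly connected. In an observable coloring, no $q_j$ is a
fork, so the two ends of each $e_j$ have different colors.

Conversely, color $\Gamma$ properly with $0,1,2$. Give color $0$ to every
$p_j$ and color $1$ to every $q_j$. There is no fork. The only edges from
a node of color $0$ to a node of color $1$ are the edges $p_j\to q_j$, and
deleting them leaves an acyclic graph. So the agent sees $01$ within a
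bounded time. Two steps later it must be at $p_1$. As there is no fork,
its position is determined from then on.
\end{proof}

The edge version of the next result is Theorem~5 of \cite{JB}. The node
version is one of the two cases left open there.

\begin{theo}\label{thm-edge}
It is NP-complete to decide whether $k$ edge colors can make a directed
graph partly observable, even for $k=2$ and strongly connected graphs. The
same holds for node colors.
\end{theo}

\begin{proof}
Let $e_1,\dots,e_s$ be triples, where $s\ge1$. We may assume that their
union is $X$. For each $x\in X$, take two nodes and an edge $x^-\to x^+$.
Put $X^+=\{x^+:x\in X\}$ and $e_j^-=\{x^-:x\in e_j\}$. For each $j$, add a
\emph{corridor}
\[
X^+\Rightarrow L_{j,1}\Rightarrow L_{j,2}\Rightarrow\dots
\Rightarrow L_{j,j+4}\Rightarrow e_j^- .
\]
Here each layer $L_{j,i}$ consists of three new nodes, and
$A\Rightarrow B$ stands for all the edges from $A$ to $B$. The resulting
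graph is strongly connected and has $O(s^2)$ nodes. We show that two edge
colors can make it partly observable if and only if the triples can be
split.

Suppose that they cannot be split. Given any coloring of the edges with
$0$ and $1$, let $\beta(x)$ be the color of $x^-\to x^+$. Then $\beta$ is
constant on some $e_j$. At each step along corridor $j$, a node has three
edges leading forward, and two of them have the same color. We can
therefore choose a word, letter by letter, so that the possible positions
include two nodes of each successive layer, and then two nodes $x^-,y^-$
of $e_j^-$. After the further letter $\beta(x)=\beta(y)$, they include
$x^+$ and $y^+$, and we can start again. This gives arbitrarily long words
all of whose prefixes are ambiguous, so the graph is not partly
observable.

Suppose now that $\beta$ splits the triples. It takes each value at most
twice on $e_j$, so we can choose $\alpha_j:e_j\to\{0,1\}$ such that the
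three two-letter words $\alpha_j(x)\beta(x)$, $x\in e_j$, are distinct.
Give corridor $j$ the \emph{label} $z_j=1\,0^{j+2}\,1$. Color the edges
entering $L_{j,i}$ with the $i$th letter of $z_j$, the edges from
$L_{j,j+4}$ to $x^-$ with $\alpha_j(x)$, and the edge $x^-\to x^+$ with
$\beta(x)$. A \emph{trip} from $X^+$ through corridor $j$ to $x^+$ then
reads
\[
z_j\,\alpha_j(x)\,\beta(x).
\]
Every path is part of a succession of trips. Labels begin and end with
$1$, and only two letters lie between consecutive labels. So a run of
three or more zeros can occur only inside a label, and an agent that reads
$z_j$ has just reached the last layer of corridor $j$. The next two
letters identify the node $x^+$ at which it arrives. Thus the position is
determined at the end of every complete trip. Trips have length at most
$s+6$, so every path of length $2(s+6)$ contains a complete trip, and the
graph is partly observable.

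For node colors, replace each $x^-$ by copies $x_j^-$, one for each triple
$e_j$ containing $x$. Each copy has one outgoing edge, to $x^+$, and
corridor $j$ now ends in $\{x_j^-:x\in e_j\}$. In the coloring just
constructed, all the edges entering a given node now have the same color,
so it is a node coloring, and the trips read the same words. Conversely,
in any node coloring all the edges entering $x^+$ have a common color
$\beta(x)$, so the argument for triples that cannot be split applies
unchanged.
\end{proof}

\section{Conclusion and open questions}\label{sec-conc}

One induction on the number of nodes gives the characterization of
observable graphs together with the bound $\binom n2$. One corridor per
constraint shows that designing partly observable graphs with two colors
is NP-complete, for edges and for nodes. We do not settle the fourth
design problem of \cite{JB}: is it NP-complete to decide whether $k$ edge
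colors can make a graph observable? Our corridors do not help with it,
since with two colors they always contain forks. We also leave open the
exact worst-case delay for a fixed number of colors.

\end{document}
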